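# SHORT HARDNESS PROOFS FOR RECOVERABLE ROBUST SHORTEST PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puhl showed that two recoverable robust shortest path problems, the $k$-Arc-RRSP and the Rent-RRSP, are strongly NP-hard. We give short proofs of this result.

For $\Gamma$-scenarios, with $\Gamma$ part of the input, a single network built from Vertex Cover treats three problems: the search for a worst scenario, the $k$-Arc-RRSP for every constant $k\ge 3$, and the Rent-RRSP for all fixed rational $0<\alpha<1$ and $\beta\ge 0$. The original theorems required $k\geq 4$, $\alpha<\frac23$ and $3\alpha+\beta<2$.

Two further reductions cover the $k$-Arc-RRSP with one scenario and $k$ part of the input, and the Rent-RRSP with an unbounded number of discrete scenarios.

## 1. Introduction

A route must often be planned before its costs are known. Robust optimization describes the possible costs by a set of scenarios and judges a path by its worst one [4, 15]. Recoverable robustness [11] adds a second stage, in which the plan may be corrected once the scenario is known. Puhl [14] introduced two such models for shortest paths and proved that both are NP-hard; the journal version is [5]. The purpose of this paper is to simplify the proof.

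Let $G=(V,A)$ be a directed graph, possibly with parallel arcs, and let $\mathcal P$ be the set of its simple $(s,t)$-paths. A *scenario* $S$ is a nonnegative cost function $c^S$ on $A$. Scenario sets come in three classes.

- A *discrete* set $\mathcal S_D$ is an explicit list.
- An *interval* set $\mathcal S_I$ consists of all $S$ with $c^S_a\in[\underline c_a,\overline c_a]$ for every arc $a$.
- A *$\Gamma$-scenario* set $\mathcal S_\Gamma$ consists of those $S\in\mathcal S_I$ in which at most $\Gamma$ arcs are *raised*, that is, satisfy $c^S_a>\underline c_a$. The number $\Gamma$ is part of the input.

**$k$-Arc-RRSP.** The first model limits the size of the correction.

**Definition 1.1.** Given first stage costs $c^D\ge0$, a scenario set $\mathcal S$ and $k\in\mathbb N$, the *$k$-Arc-RRSP* asks for a path $p\in\mathcal P$ minimizing
$$c(p)=c^D(p)+\max_{S\in\mathcal S}\ \min_{p'\in\mathcal P,\ |p'\setminus p|\le k}c^S(p').$$
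The paths $p'$ admitted in the minimum form the *recovery set* of $p$.

**Rent-RRSP.** The second model permits every correction, but charges for it.

**Definition 1.2.** Given a scenario set $\mathcal S$, a rental factor $0<\alpha<1$ and an inflation factor $\beta\ge0$, the *Rent-RRSP* asks for a path $p\in\mathcal P$ minimizing
$$c(p)=\max_{S\in\mathcal S}\Big(\alpha c^S(p)+\min_{p'\in\mathcal P}\big[(1-\alpha)c^S(p')+(\alpha+\beta)c^S(p'\setminus p)\big]\Big).$$
The first term is the *rent*. In the minimum, keeping $p$ costs $(1-\alpha)c^S(p)$, and moving to an arc-disjoint path $p'$ costs $(1+\beta)c^S(p')$.

**Results.** The Rent-RRSP with $\mathcal S_I$ is an ordinary shortest path problem [14, Theorem 3.3]. The other five combinations of a model and a scenario class are hard. As in [14], hardness refers to finding an optimal path, even if its cost need not be reported.

**Main Theorem.**

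(a) *If $k$ is part of the input, the $k$-Arc-RRSP is strongly NP-hard for all three scenario classes, and it is inapproximable unless $\mathbf P=\mathbf{NP}$.*

(b) *For every constant $k\ge3$, the $k$-Arc-RRSP with $\mathcal S_\Gamma$ is strongly NP-hard on acyclic graphs.*

(c) *For all fixed rational $0<\alpha<1$ and $\beta\ge0$, the Rent-RRSP is strongly NP-hard on acyclic graphs, both with $\mathcal S_\Gamma$ and with $\mathcal S_D$ of unbounded size.*

The proof uses only the NP-completeness of Vertex Cover, Directed Hamiltonian Path and 3-Colorability [7]. Along the way we recover Theorems 2.3, 2.6, 2.8, 3.2 and 3.4 of [14]. We do not revisit the algorithms of [14], its weak hardness results, or its Theorem 2.2.

Most of the work in [14] concerns $\Gamma$-scenarios. There, exact-one-in-three 3SAT is encoded by variable forks, clause gadgets and bundles of parallel arcs, and counting arguments determine the form of a worst scenario. The Rent-RRSP then needs three auxiliary clauses, an analysis of paths inside the gadgets, and the restrictions $\alpha<\frac23$ and $3\alpha+\beta<2$.

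We replace the gadgets by one uncertain arc per vertex of a graph, so that a scenario is essentially a set of vertices. From [14] we keep the idea of adding a reference path whose optimality reveals the answer. For the Rent-RRSP our reference path absorbs the whole budget $\Gamma$. Its cost is therefore known exactly, and no restriction on $\alpha$ and $\beta$ arises. We claim the wider range relative to [14] only, as we have not compared it with the range in [5].

Several related reductions are known. Finding a worst scenario is essentially the most vital arcs problem, shown to be NP-hard by Bar-Noy, Khuller and Schieber [2]. Closest to our network is the reduction from Vertex Cover on tripartite graphs by Khachiyan et al. [10], in the form given by Bazgan et al. [3, Theorem 1]. It treats the three vertex classes separately. We use the same principle, but one cost rule serves all vertices of an arbitrary graph, so the case distinctions and the tripartite restriction disappear.

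For the $k$-Arc-RRSP, Büsing [5] and Nasrabadi and Orlin [12] reduce from the two disjoint paths problem (see also [8]). They reach smaller values of $k$ than we do: $k=2$ with $\mathcal S_I$, and $k=\Gamma=1$ with $\mathcal S_\Gamma$, respectively. These reductions are short, but they need directed cycles and rest on the switch construction of Fortune, Hopcroft and Wyllie [6], which we avoid. Our proof of (a) starts from the layered graph of Averbakh and Lebedev [1]. Jackiewicz, Kasperski and Zieliński [9] applied that graph to $\Gamma$-scenarios; with a second family of arcs, one scenario suffices.

**Overview.** Section 2 proves (a), introduces the network and derives (b). Section 3 proves (c).

## 2. The Hardness of the $k$-Arc-RRSP

**Discrete and Interval Scenario Sets.** A single scenario is a scenario set of each of the three classes: take $\underline c=\overline c$. Hence the following theorem implies (a).

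**Theorem 2.1.** *The decision version of the $k$-Arc-RRSP with one scenario, costs in $\{0,1\}$ and $k\le\frac14|V|$ is strongly NP-complete. Unless $\mathbf P=\mathbf{NP}$, no polynomial algorithm achieves any approximation factor on these instances.*

*Proof.* The pair $(p,p')$ is a certificate, so the problem is in NP. Let $H$ be a directed graph on $\{1,\dots,n\}$ with $n\ge3$. Take nodes $s,t$ and $n^2$ disjoint *cell arcs* $e_{v,i}$, $1\le v,i\le n$, with costs $(c^D,c^S)=(0,0)$. The arc $e_{v,i}$ stands for a visit to $v$ at time $i$. Add two families of arcs, each arc entering a cell arc at its tail or leaving it at its head.

- *Step arcs* have costs $(0,1)$. They lead from $s$ to each $e_{v,1}$, from $e_{u,i}$ to $e_{v,i+1}$ for each arc $(u,v)$ of $H$ and $i<n$, and from each $e_{v,n}$ to $t$.
- *Check arcs* have costs $(1,0)$. They lead from $s$ to each $e_{1,i}$, from $e_{v,i}$ to $e_{v+1,j}$ for all $v<n$ and all $i,j$, and from each $e_{n,i}$ to $t$.

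Set $k=n+1$. Then $|V|=2n^2+2\ge4k$.

The paths $p$ with $c^D(p)=0$ correspond to the walks $v_1,\dots,v_n$ in $H$, and contain the cell arcs $e_{v_i,i}$. The paths $p'$ with $c^S(p')=0$ consist of $k$ check arcs and one freely chosen cell arc $e_{v,i}$ for each $v$. Since $p$ has no check arc, $p'$ is in its recovery set if and only if all cell arcs of $p'$ lie on $p$. Such a $p'$ exists if and only if the walk visits every vertex.

Thus the paths of total cost $0$ correspond to the Hamiltonian paths of $H$. An approximation algorithm has to return one whenever one exists. □

The argument also holds if paths may repeat nodes, because the arcs that are free in a given stage form an acyclic graph. All remaining graphs in this paper are acyclic.

**$\Gamma$-Scenario Sets.** Let $H=(W,E)$ and $\Gamma$ form an instance of Vertex Cover. It is a *yes-instance* if some set of at most $\Gamma$ vertices meets every edge. We may assume $E\neq\emptyset$ and $1\le\Gamma<|W|$.

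Choose labels $\ell:W\to\{0,\dots,L\}$ such that adjacent vertices have different labels and some edge joins the labels $0$ and $L$. It suffices to number the vertices, giving the first and the last number to the ends of an edge.

**Definition 2.2.** For an integer $M\ge L$, the network $N$ has the nodes $s$, $t$ and $v^-,v^+$ for $v\in W$. Each vertex $v$ contributes the path
$$p_v:\qquad s\xrightarrow{\ \ell(v)\ }v^-\xrightarrow{\ [0,M]\ }v^+\xrightarrow{\ L-\ell(v)\ }t .$$
Its middle arc is the *vertex arc* of $v$. Each edge $uv$ with $\ell(u)<\ell(v)$ contributes an *edge arc* $(u^+,v^-)$ of cost $0$, and hence the path
$$p_{uv}:\qquad s\xrightarrow{\ \ell(u)\ }u^-\xrightarrow{\ [0,M]\ }u^+\xrightarrow{\ 0\ }v^-\xrightarrow{\ [0,M]\ }v^+\xrightarrow{\ L-\ell(v)\ }t .$$
Only the vertex arcs have uncertain costs.

The network is acyclic, as labels increase along edge arcs. Let $\operatorname{value}(S)$ be the cost of a shortest $(s,t)$-path of $N$ in scenario $S$.

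**Lemma 2.3.**

(i) *Every $S\in\mathcal S_\Gamma$ has $\operatorname{value}(S)\le L$.*

(ii) *For a yes-instance, some $S\in\mathcal S_\Gamma$ has $\operatorname{value}(S)=L$.*

(iii) *For a no-instance, every $S\in\mathcal S_\Gamma$ leaves some path $p_{uv}$ of cost at most $L-1$.*

*Proof.* (i) As $\Gamma<|W|$, the arc of some vertex $v$ is not raised, and $p_v$ costs $L$.

(ii) Raise the arcs of a vertex cover to $M$. A path through an edge arc contains the vertex arcs of both ends of that edge, so it costs at least $M\ge L$. Every other path is some $p_v$ and costs at least $L$.

(iii) The vertices with raised arcs miss some edge $uv$, say with $\ell(u)<\ell(v)$. Then $p_{uv}$ costs $\ell(u)+L-\ell(v)\le L-1$. □

The *Max-Scenario-problem* of [14] asks for a scenario in which the shortest path is as long as possible.

**Theorem 2.4.** *The decision version of the Max-Scenario-problem with $\mathcal S_\Gamma$ is strongly NP-complete.*

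*Proof.* A set of at most $\Gamma$ arcs, raised to their upper bounds, is a certificate. Hardness is Lemma 2.3 with $M=L$. □

**Theorem 2.5.** *For every constant $k\ge3$, the $k$-Arc-RRSP with $\mathcal S_\Gamma$ is strongly NP-hard on acyclic graphs.*

*Proof.* Take $N$ with $M=L$ and add two paths.

- List the vertex arcs by nondecreasing label, and link them into an $(s,t)$-path $f$ by new arcs of fixed scenario cost $L$.
- Add an $(s,t)$-path $q$ with new inner nodes and $k+1$ arcs, all of scenario cost $0$.

The graph remains acyclic. The first arc of $q$ has first stage cost $b=L-\frac12$, and all other first stage costs are $0$. (Doubling all costs makes them integral.) Then $c(q)=b$. No other path has $q$ in its recovery set, since $q$ would contribute $k+1$ new arcs.

For a yes-instance, in the scenario of Lemma 2.3(ii) every path other than $q$ costs at least $L$. Hence $c(p)\ge L>b$ for all $p\ne q$.

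For a no-instance, note that each $p_{uv}$ has only three arcs outside $f$. So Lemma 2.3(iii) gives $c(f)\le L-1<b$.

Thus an optimal path equals $q$ if and only if we started from a yes-instance. □

The proof also shows that computing the cost of the given path $f$ is NP-hard, and that deciding whether the optimum is at most $L-1$ is coNP-hard. So the decision version is not in NP unless $\mathbf{NP}=\mathbf{coNP}$. Theorem 2.7 of [14] states this with $\mathbf P=\mathbf{NP}$ as the exception. That form does not follow from the hardness of evaluating a path, and we do not claim it.

**Remark 2.6.** One can always take $L=2$. Replacing an edge by a path of three edges increases the vertex cover number by exactly one [13]. Do this for every edge, label the old vertices $0$, and label the two new vertices of each edge $1$ and $2$.

This gives the approximation bound $\sqrt2$ announced in the introduction of [14]. For $1\le\gamma<\sqrt2$, choose a rational $b$ with $\gamma<b<2/\gamma$ in the proof above. A $\gamma$-approximation algorithm then returns $q$ exactly for the yes-instances.

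## 3. The Rent-RRSP and Its Hardness

**Discrete Scenario Sets.** We use a chain of parallel arcs, as is usual for robust shortest paths, together with an observation from [14]: if every scenario has a path of cost $0$, only the rent is paid.

**Theorem 3.1.** *For all fixed $0<\alpha<1$ and $\beta\ge0$, the Rent-RRSP with $\mathcal S_D$ of unbounded size is strongly NP-hard, even on acyclic graphs with costs in $\{0,1\}$. It has no polynomial approximation algorithm with a factor below $2$ unless $\mathbf P=\mathbf{NP}$.*

*Proof.* Let $H=(W,E)$ with $E\ne\emptyset$ be an instance of 3-Colorability. Form a chain with one link for each $v\in W$, consisting of three parallel arcs $a_{v,1},a_{v,2},a_{v,3}$. Its $(s,t)$-paths are the assignments of colors to vertices. For each edge $uv$ and color $j$, one scenario puts cost $1$ on $a_{u,j}$ and $a_{v,j}$, and $0$ elsewhere.

Every scenario has a path of cost $0$, so $c(p)=\alpha\max_Sc^S(p)$. This equals $\alpha$ if $p$ is a proper coloring, and $2\alpha$ otherwise. □

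**$\Gamma$-Scenario Sets.** We again offer two first stage paths $f$ and $q$. The cost of $f$ is fixed, so a worst scenario for $f$ spends its budget on $N$. The path $q$ has $\Gamma$ uncertain arcs, and raising these will be at least as harmful as raising arcs of $N$.

**Theorem 3.2.** *For all fixed rational $0<\alpha<1$ and $\beta\ge0$, the Rent-RRSP with $\mathcal S_\Gamma$ is strongly NP-hard on acyclic graphs.*

*Proof.* Start from a Vertex Cover instance as in Section 2. Put $\theta=(1+\beta)/\alpha$. Since $\theta>1$, there is an integer $h$ with
$$\theta(L-1)<h<\theta L .$$
Let $B=\lceil\theta L/(1-\alpha)\rceil$. Take $N$ with $M=\Gamma B+1$ and add

- an arc $f=(s,t)$ of fixed cost $F=\Gamma B-h$,
- an $(s,t)$-path $q$ with new inner nodes and $\Gamma$ arcs, each with cost interval $[L,B]$.

All costs are integers of size $O(\Gamma L)$. The choice of $B$ gives $B-\theta L\ge(1+\beta)L/(1-\alpha)\ge L$. As $F\ge B-\theta L$, it follows that
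$$\alpha(B-L)\ge(1+\beta)L\qquad\text{and}\qquad(1-\alpha)F\ge(1+\beta)L. \tag{1}$$
We continue to write $\operatorname{value}(S)$ for the shortest path cost within $N$, and we set $\mu=\max_S\operatorname{value}(S)$.

*Observation 1: $c(q)=\alpha\Gamma B$.*

Raising all arcs of $q$ to $B$ gives rent $\alpha\Gamma B$, and no scenario gives more rent. If a scenario raises no arc of $N$, recovery is free along the path $p_{uv}$ with $\ell(u)=0$ and $\ell(v)=L$. If it raises an arc of $N$, some arc of $q$ stays at $L$. By Lemma 2.3(i) and (1), rent and recovery then cost at most
$$\alpha\Gamma B-\alpha(B-L)+(1+\beta)L\le\alpha\Gamma B .$$
△

*Observation 2: $c(f)=\alpha(\Gamma B-h+\theta\mu)$.*

The rent is $\alpha F$ in every scenario $S$. Moving to a shortest path of $N$ costs $(1+\beta)\operatorname{value}(S)\le(1+\beta)L$. Neither keeping $f$, by (1), nor moving to $q$ is cheaper. Hence $c(f)=\alpha F+(1+\beta)\mu$. △

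Every remaining path contains a vertex arc. Raising this arc gives rent at least $\alpha M>c(q)$, so the optimal path is $f$ or $q$. By the two observations,
$$c(f)-c(q)=\alpha(\theta\mu-h).$$
By Lemma 2.3, $\mu=L$ for a yes-instance and $\mu\le L-1$ for a no-instance. The difference is positive in the first case and negative in the second. Thus the optimal path is $q$ if and only if we started from a yes-instance. □

With $L=2$ as in Remark 2.6, the integers $h$ and $B$ are constants, so the same proof covers fixed irrational $\alpha$ and $\beta$.

Theorems 2.1, 2.5, 3.1 and 3.2 together prove the Main Theorem.

## 4. Conclusions

The hardness of both models under $\Gamma$-scenarios comes from one comparison. In the network $N$, a path through a single vertex costs at least $L$, while the path of an uncovered edge costs less. Two added paths turn this comparison into a first stage decision, for every constant $k\ge3$ and for all fixed $\alpha$ and $\beta$.

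These reductions need $\Gamma$ to grow with the input. In particular, they do not determine the complexity of the Rent-RRSP for constant $\Gamma$.

## References

[1] I. Averbakh and V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Applied Mathematics*, 138:289–301, 2004.

[2] A. Bar-Noy, S. Khuller, and B. Schieber. The complexity of finding most vital arcs and nodes. Technical Report CS-TR-3539, University of Maryland, 1995.

[3] C. Bazgan, T. Fluschnik, A. Nichterlein, R. Niedermeier, and M. Stahlberg. A more fine-grained complexity analysis of finding the most vital edges for undirected shortest paths. arXiv:1804.09155.

[4] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming B*, 98:49–71, 2003.

[5] C. Büsing. Recoverable robust shortest path problems. *Networks*, 59(1):181–189, 2012.

[6] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

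[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] M. Jackiewicz, A. Kasperski, and P. Zieliński. Recoverable robust shortest path problem under interval budgeted uncertainty representations. arXiv:2401.05715.

[9] M. Jackiewicz, A. Kasperski, and P. Zieliński. Computational complexity of the recoverable robust shortest path problem in acyclic digraphs under interval budgeted uncertainty. arXiv:2410.09425.

[10] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: total and node-wise limited interdiction. *Theory of Computing Systems*, 43:204–233, 2008.

[11] C. Liebchen, M. Lübbecke, R. H. Möhring, and S. Stiller. Recoverable robustness. Technical Report ARRIVAL-TR-0066, 2007.

[12] E. Nasrabadi and J. B. Orlin. Robust optimization with incremental recourse. arXiv:1312.4075.

[13] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309, 1974.

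[14] C. Puhl. Recoverable robust shortest path problems. Preprint, Technische Universität Berlin, version of 17 February 2009.

[15] G. Yu and J. Yang. On the robust shortest path problem. *Computers & Operations Research*, 25(6):457–468, 1998.
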